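\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\title{Linear Filtering for Interacting Particle Systems:\\
a Short Proof of the Corrected Optimality Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dorogovtsev, Han, Hlyniana and Li stated a necessary condition for the optimal
gain of a linear filter for a scalar linear stochastic differential equation with
interaction. We show that the condition is false as printed, and we give a short
proof of its corrected form. Separating the error into its mean over the particles
and the deviation from that mean reduces the problem to two Lyapunov equations.
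Subtracting the equations for two gains then gives the condition. The proof applies
in every dimension, for bounded deterministic gains, integrable drift coefficients
and square-integrable noise coefficients.
\end{abstract}

\section{Introduction}

This paper concerns the estimation of a family of interacting particles from noisy
linear measurements. The particles follow a stochastic differential equation (SDE)
with interaction in the sense of Dorogovtsev \cite{D03,D23},
\[
dx(u,t)=a\big(x(u,t),\mu_t,t\big)dt+b\big(x(u,t),\mu_t,t\big)dW(t),\qquad
x(u,0)=u,\qquad \mu_t=\mu_0\circ x(\cdot,t)^{-1}.
\]
Each particle is labelled by its starting point $u$, and it feels the others
through the transported mass $\mu_t$.

For a single linear signal, the best filter is that of Kalman and Bucy \cite{KB}.
Athans and Tse \cite{AT} rederived it by treating the gain as a control that acts
on the error covariance, and variational arguments of this kind were developed in
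\cite{AL,AC}. Dorogovtsev, Han, Hlyniana and Li \cite{DHHL} brought this approach
to linear SDEs with interaction. Their main result, \cite[Theorem~5]{DHHL}, asserts
that in dimension one an optimal gain satisfies
\begin{equation}\label{cond}
\int_t^T\Sigma(s)\bar K_2(s,t)\,ds=0 .
\end{equation}
Here $\Sigma$ is the weight in the cost, and $\bar K_2$ is the kernel of the
derivative of the averaged error variance with respect to the gain, for which they
give an explicit formula. Their argument, the only one known to us, uses Malliavin
calculus to write the covariance of each particle's error as a sum of eight
integrals. It then derives a functional differential equation and computes the
G\^ateaux derivatives of three auxiliary kernels and of the covariance.

The formula for $\bar K_2$ in \cite{DHHL} contains computational errors, and with
that formula \eqref{cond} is false (Example~\ref{counter}). What we prove is
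\eqref{cond} with the correct kernel. We obtain it in every dimension, in the form
\[
\Lambda_1\big(\Gamma_0R_1-P_1(C+D)'\big)+\Lambda_2\big(\Gamma_0R_2-P_2C'\big)=0
\qquad\text{a.e. on }[0,T].
\]
In this equation $\Gamma_0$ is the gain, $C,D$ are the measurement matrices,
$R_1,R_2$ are noise covariances, $P_1,P_2$ are error covariances, and
$\Lambda_1,\Lambda_2$ are explicit weights. As in \cite{DHHL}, optimality refers to
linear filters with one bounded deterministic gain, and an optimal gain is assumed
to be given. The integrability assumptions are listed in Section~3.

The simplification comes from the fact that the cost involves only the
$\mu_0$-average of the covariances. In this average the mean error and the deviation
from it are orthogonal, and each of them solves an equation without interaction.
Thus no cross-covariance has to be computed, and It\^o's isometry replaces Malliavin
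calculus. An exact formula for the difference of two costs then removes the need to
differentiate any auxiliary kernel with respect to the gain.

Both devices are known. The separation into mean and deviation is standard in
mean-field linear-quadratic control \cite{Y,AM}. Arabneydi and Aghdam \cite{AA} use
it to filter finitely many agents in discrete time; there the two parts have
separate gains, whereas here they must share one. The comparison of two gains by
subtracting Lyapunov equations appears in Kleinman \cite{K}, and our
Lemma~\ref{diff} is a filtering analogue of the ``almost smoothness'' identity of
Fazel, Ge, Kakade and Mesbahi \cite{FGKM}.

Section~2 describes the model and the admissible filters. Section~3 reduces the
cost to two Lyapunov equations. Section~4 proves the necessary condition, translates
it into the notation of \cite{DHHL}, and ends with two examples.

\section{Dynamics and filtering problem}

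Let $\mu_0$ be a probability measure on $\R^n$. We write
$\bar\phi_t=\int_{\R^n}\phi(u,t)\mu_0(du)$, and a prime denotes transposition. For
$u\in\R^n$ and $t\in[0,T]$, the signal $x\in\R^n$ and the measurement $y\in\R^m$ obey
\begin{align}
dx(u,t)&=\big(A(t)x(u,t)+B(t)\bar x_t\big)dt+\sigma(u,t)dW(t),\qquad x(u,0)=u,
\label{x}\\
dy(u,t)&=\big(C(t)x(u,t)+D(t)\bar x_t\big)dt+\gamma(u,t)dV(t).\label{y}
\end{align}
The coefficients are deterministic matrices of the appropriate sizes. Only the
increments of $y$ will be used.

A \emph{gain} is a function $\Gamma\in L^\infty([0,T],\R^{n\times m})$. Following
\cite{DHHL}, we associate with it the matrices $H_\Gamma=A-\Gamma C$ and
$M_\Gamma=B-\Gamma D$, and the filter
\begin{equation}\label{z}
dz(u,t)=\big(H_\Gamma(t)z(u,t)+M_\Gamma(t)\bar z_t\big)dt+\Gamma(t)dy(u,t),
\qquad z(u,0)=u.
\end{equation}
Put $e=x-z$ and $K(u,t)=\E[e(u,t)e(u,t)']$. Formula \eqref{ei} below shows that
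$\E e=0$, so the filter is unbiased and $K$ is its error covariance. Fix a symmetric
positive definite weight $\Sigma\in L^1([0,T],\R^{n\times n})$. A gain is
\emph{optimal} if it minimizes
\begin{equation}\label{cost}
J(\Gamma)=\int_{\R^n}\int_0^T\Tr\big(\Sigma(t)K(u,t)\big)dt\,\mu_0(du)
=\int_0^T\Tr\big(\Sigma(t)\bar K_t\big)dt .
\end{equation}

\section{Reformulation as a control problem}

The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $W$ and $V$ are Brownian motions in $\R^d$ with covariances $Qt$ and $Q_0t$.
\item[(A2)] $A,B,C,D$ are integrable on $[0,T]$. The functions $\sigma,\gamma$ are
square integrable in $t$ for each $u$, and also with respect to $\mu_0(du)\,dt$. The
measure $\mu_0$ has a finite first moment.
\item[(A3)] $W$ is independent of $V$.
\end{enumerate}
These are the assumptions of \cite{DHHL}, with the integrability in $u$ made
explicit. It is used tacitly there: the model contains $\bar x_0$, and the theorem
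integrates $\overline{\sigma^2}$ and $\overline{\gamma^2}$ in time.

We use the index $i=1$ for the mean and $i=2$ for the deviation. Set
\begin{align*}
(A_1,C_1,\sigma_1,\gamma_1)&=(A+B,\;C+D,\;\bar\sigma,\;\bar\gamma),&
S_i&=\overline{\sigma_iQ\sigma_i'},\\
(A_2,C_2,\sigma_2,\gamma_2)&=(A,\;C,\;\sigma-\bar\sigma,\;\gamma-\bar\gamma),&
R_i&=\overline{\gamma_iQ_0\gamma_i'}.
\end{align*}
The matrices $S_i,R_i$ are symmetric, nonnegative definite and integrable on $[0,T]$.
Let $U_i^\Gamma(t,s)$ be the transition matrix of $A_i-\Gamma C_i$, so that
$\partial_tU_i^\Gamma=(A_i-\Gamma C_i)U_i^\Gamma$ and $U_i^\Gamma(s,s)=I_n$. It is
bounded on $0\le s\le t\le T$. Write
\[
L_i^\Gamma X=(A_i-\Gamma C_i)X+X(A_i-\Gamma C_i)' .
\]
For integrable $G$ and absolutely continuous $X$, variation of constants says that
\begin{equation}\label{voc}
\dot X=L_i^\Gamma X+G\ \text{ a.e.},\quad X(0)=0
\quad\Longleftrightarrow\quad
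X(t)=\int_0^tU_i^\Gamma(t,s)G(s)U_i^\Gamma(t,s)'ds .
\end{equation}

\begin{lemma}\label{split}
For every gain $\Gamma$ we have $\bar K=P_1^\Gamma+P_2^\Gamma$, where
\begin{equation}\label{lyap}
\dot P_i^\Gamma=L_i^\Gamma P_i^\Gamma+S_i+\Gamma R_i\Gamma',\qquad P_i^\Gamma(0)=0 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{x}--\eqref{z},
\[
de=(H_\Gamma e+M_\Gamma\bar e)\,dt+\sigma\,dW-\Gamma\gamma\,dV,\qquad e(u,0)=0 .
\]
Integrate this equation against $\mu_0$, using (A2) and the stochastic Fubini
theorem, and subtract the result from it. For $e_1=\bar e$ and $e_2=e-\bar e$ we get
$de_i=(A_i-\Gamma C_i)e_i\,dt+\sigma_i\,dW-\Gamma\gamma_i\,dV$, that is,
\begin{equation}\label{ei}
e_i(u,t)=\int_0^tU_i^\Gamma(t,s)\big(\sigma_i(u,s)dW(s)-\Gamma(s)\gamma_i(u,s)dV(s)\big).
\end{equation}
It\^o's isometry, (A3) and \eqref{voc} give $\E\,\overline{e_ie_i'}=P_i^\Gamma$.
Since $e_1$ does not depend on $u$ and $\overline{e_2}=0$, we have
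$\overline{ee'}=\overline{e_1e_1'}+\overline{e_2e_2'}$. Taking expectations proves
the lemma.
\end{proof}

The filtering problem is therefore to minimize
$\int_0^T\Tr\big(\Sigma(P_1^\Gamma+P_2^\Gamma)\big)dt$ subject to the two ordinary
differential equations \eqref{lyap}.

\section{The optimal filter}

Fix a gain $\Gamma_0$, and define
\[
N_i=\Gamma_0R_i-P_i^{\Gamma_0}C_i',\qquad
\Lambda_i^\Gamma(t)=\int_t^TU_i^\Gamma(s,t)'\,\Sigma(s)\,U_i^\Gamma(s,t)\,ds .
\]
The function $N_i$ is integrable. The function $\Lambda_i^\Gamma$ is continuous and
symmetric, and it is positive definite for $t<T$. We omit the superscript when
$\Gamma=\Gamma_0$.

\begin{lemma}\label{diff}
For every gain $\Gamma=\Gamma_0+\beta$,
\begin{equation}\label{exact}
J(\Gamma)-J(\Gamma_0)
=\sum_{i=1}^2\int_0^T\Tr\big[\beta'\Lambda_i^\Gamma(2N_i+\beta R_i)\big]dt .
\end{equation}
\end{lemma}

\begin{proof}
Subtract the equations \eqref{lyap} for $\Gamma$ and $\Gamma_0$. The difference
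$X_i=P_i^\Gamma-P_i$ vanishes at $0$ and satisfies $\dot X_i=L_i^\Gamma X_i+G_i$, where
\[
G_i=-\beta C_iP_i-P_iC_i'\beta'+\Gamma R_i\Gamma'-\Gamma_0R_i\Gamma_0'
=\beta N_i'+N_i\beta'+\beta R_i\beta' .
\]
By \eqref{voc} and Fubini's theorem,
$\int_0^T\Tr(\Sigma X_i)dt=\int_0^T\Tr(\Lambda_i^\Gamma G_i)dt$. Sum over $i$ and
apply Lemma~\ref{split}.
\end{proof}

\begin{theorem}\label{main}
Assume (A1)--(A3). The G\^ateaux derivative of $J$ at $\Gamma_0$ along
$\beta\in L^\infty([0,T],\R^{n\times m})$ equals
$2\int_0^T\Tr[\beta'(\Lambda_1N_1+\Lambda_2N_2)]dt$. If $\Gamma_0$ is optimal, then
\begin{equation}\label{opt}
\Lambda_1N_1+\Lambda_2N_2=0\qquad\text{a.e. on }[0,T].
\end{equation}
\end{theorem}

\begin{proof}
Replace $\beta$ by $\varepsilon\beta$ in \eqref{exact} and divide by $\varepsilon$.
As $\varepsilon\to0$, the coefficient $A_i-(\Gamma_0+\varepsilon\beta)C_i$ converges
in $L^1$. By Gronwall's inequality $U_i^{\Gamma_0+\varepsilon\beta}\to U_i$ uniformly,
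and hence $\Lambda_i^{\Gamma_0+\varepsilon\beta}\to\Lambda_i$ uniformly. Since $N_i$
and $R_i$ are integrable, the formula for the derivative follows. At a minimum the
derivative vanishes for every $\beta$. Taking for $\beta$ the entrywise sign of
$\Lambda_1N_1+\Lambda_2N_2$ gives \eqref{opt}.
\end{proof}

This completes the proof of the necessary condition. To see that it is the corrected
form of \cite[Theorem~5]{DHHL}, we rewrite it in the notation of that paper. The
subscripts in $\Phi_1,\Psi_1,F_1,\bar K_2$ belong to that notation and are unrelated
to our index $i$.

\begin{theorem}\label{scalar}
Assume (A1)--(A3), with $n=m=d=1$ and $Q=Q_0=1$, and let $\Gamma_0$ be optimal. Put
$H=A-\Gamma_0C$ and $M=B-\Gamma_0D$, so that the optimal filter of the form \eqref{z} is
\[
dz(u,t)=\big(H(t)z(u,t)+M(t)\bar z_t\big)dt+\Gamma_0(t)dy(u,t),\qquad z(u,0)=u.
\]
Put $v=\bar\sigma^2+\Gamma_0^2\bar\gamma^2$ and
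$w=\overline{\sigma^2}+\Gamma_0^2\,\overline{\gamma^2}$, and define
\begin{align*}
\Phi(t,s)&=\exp\int_s^t(H+M)\,dr,\qquad \Psi(t,s)=\exp\int_s^tH\,dr,\\
F(t,s)&=\int_s^t\Psi(t,r)M(r)\Phi(r,s)\,dr,\\
\Phi_1(t,s,\theta)&=-\big(C(\theta)+D(\theta)\big)\Phi(t,s),\qquad
\Psi_1(t,s,\theta)=-C(\theta)\Psi(t,s),\\
F_1(t,s,\theta)&=-C(\theta)\int_s^\theta\Psi(t,r)M(r)\Phi(r,s)\,dr
-\Psi(t,\theta)D(\theta)\Phi(\theta,s)\\
&\quad-\big(C(\theta)+D(\theta)\big)\int_\theta^t\Psi(t,r)M(r)\Phi(r,s)\,dr,\\
\tfrac12\bar K_2(t,s)&=\int_0^s\Big[F_1(t,\theta,s)\big(F(t,\theta)+\Psi(t,\theta)\big)
+\Psi_1(t,\theta,s)F(t,\theta)\Big]v(\theta)\,d\theta\\
&\quad+\int_0^s\Psi_1(t,\theta,s)\Psi(t,\theta)\,w(\theta)\,d\theta\\
&\quad+\Gamma_0(s)\Big[\big(F(t,s)^2+2\Psi(t,s)F(t,s)\big)\bar\gamma_s^2
+\Psi(t,s)^2\,\overline{\gamma^2}(s)\Big].
\end{align*}
Then \eqref{cond} holds for almost every $t\in[0,T]$. If
$0<\overline{\gamma^2}<\infty$ everywhere, or if
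$C,D,\bar\gamma,\overline{\gamma^2}$ are continuous, then it holds for every $t$ after
$\Gamma_0$ is changed on a null set.
\end{theorem}

\begin{proof}
Since $\partial_r[\Psi(t,r)\Phi(r,s)]=\Psi(t,r)M(r)\Phi(r,s)$, the integrals in $F$
and $F_1$ can be evaluated, and
\[
F=\Phi-\Psi,\qquad F_1=\Phi_1-\Psi_1 .
\]
So the first square bracket in $\bar K_2$ is $\Phi_1\Phi-\Psi_1\Psi$, and the second
is $\Phi^2R_1+\Psi^2R_2$. Moreover $\Phi=U_1$, $\Psi=U_2$, $v=S_1+\Gamma_0^2R_1$ and
$w-v=S_2+\Gamma_0^2R_2$. Using $U_i(t,\theta)=U_i(t,s)U_i(s,\theta)$ and \eqref{voc},
we find
\begin{align}
\tfrac12\bar K_2(t,s)
&=\sum_{i=1}^2\Big[U_i(t,s)^2\Gamma_0(s)R_i(s)
-C_i(s)\int_0^sU_i(t,\theta)^2\big(S_i+\Gamma_0^2R_i\big)(\theta)\,d\theta\Big]\notag\\
&=\sum_{i=1}^2U_i(t,s)^2N_i(s).\label{kernel}
\end{align}
The left side of \eqref{cond} is thus $2(\Lambda_1N_1+\Lambda_2N_2)(t)$, which vanishes
a.e.\ by Theorem~\ref{main}.

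For the last assertion, write the condition as $p\,\Gamma_0=q$, where
$p=\sum_i\Lambda_iR_i\ge0$ and $q=\sum_i\Lambda_iP_iC_i$. Setting $\Gamma_0=q/p$ on
$\{p>0\}$ changes $\Gamma_0$ only on a null set, so it does not change $p$ or $q$. It
remains to check that $q=0$ wherever $p=0$. Under the first hypothesis $p$ vanishes
only at $T$, and $q(T)=0$. Under the second, the a.e.\ inequality
$|q|\le\|\Gamma_0\|_\infty\,p$ holds everywhere by continuity.
\end{proof}

\begin{remark}
Theorem~\ref{scalar} differs from the printed \cite[Theorem~5]{DHHL} in three respects.
\begin{enumerate}
\item[(i)] In the printed kernel, $F_1\Psi$ and $\Psi_1F$ are multiplied by
$\bar\sigma(\bar\sigma+\Gamma_0\bar\gamma)$ instead of $v$, and
$\frac12\Psi F\bar\sigma\bar\gamma$ stands in place of $2\Psi F\Gamma_0\bar\gamma^2$.
Both discrepancies come from the proof of \cite[Lemma~1]{DHHL}, where $\bar\sigma$
replaces $\Gamma\bar\gamma$ in the covariance of two $dV$-integrals.
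\item[(ii)] In the printed $F_1$, the middle term has the opposite sign, and the last
integral runs over $[s,\theta]$ with $\Phi(t,r)$ in place of $\Phi(r,s)$.
\item[(iii)] The printed condition is asserted for every $t$. This needs a choice of
representative, because $J$ is unaffected by the values of $\Gamma_0$ on a null set.
\end{enumerate}
The corrected kernel is the one intended in \cite{DHHL}. Indeed, the equation for
$X_i$ in Lemma~\ref{diff}, together with \eqref{voc} and \eqref{kernel}, shows that the
derivative of $\bar K_t$ along $\beta$ is $\int_0^t\bar K_2(t,s)\beta(s)ds$, which is
the defining property of $\bar K_2$ there. The printed and corrected kernels coincide
if $B=D=0$ or if $\bar\sigma=\bar\gamma=0$. These cases include both examples of
\cite{DHHL}.
\end{remark}

\begin{example}[The printed condition fails]\label{counter}
In the setting of Theorem~\ref{scalar}, take $A=C=D=0$ and $B=\sigma=\gamma=\Sigma=1$,
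so that the measurements are pure noise. By Lemma~\ref{split},
\[
\bar K_t=\int_0^t\mathrm e^{2(t-s)}\big(1+\Gamma(s)^2\big)ds ,
\]
and the unique optimal gain is $\Gamma_0=0$. Here $\Psi=1$ and
$F(t,s)=\mathrm e^{t-s}-1$, while $\Psi_1$ and both versions of $F_1$ vanish. The only
surviving term of the printed $\frac12\bar K_2$ is
$\frac12\Psi F\bar\sigma\bar\gamma$. With the printed kernel, the left side of
\eqref{cond} is therefore
\[
\mathrm e^{T-t}-1-(T-t)>0\qquad\text{for all }t<T .
\]

The printed theorem also fails if $K$ is defined by the state equation
\cite[(15)]{DHHL} rather than as the error covariance. Change the data above to $B=0$.
The right side of that equation then vanishes, so every gain would be optimal, but the
printed kernel at $\Gamma_0=1$ is identically $2$.
\end{example}

\begin{example}[Only one part is noisy]
In any dimension, suppose that $S_j=R_j=0$ for one index $j$. For the other index $i$,
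suppose that $R_i$ is invertible and $C_i'R_i^{-1}$ is bounded. Consider the
Kalman--Bucy equations
\[
\dot P=A_iP+PA_i'+S_i-PC_i'R_i^{-1}C_iP,\qquad P(0)=0,\qquad \Gamma_0=PC_i'R_i^{-1}.
\]
A local solution $P$ satisfies \eqref{lyap} with the gain $\Gamma_0$, so $P\ge0$ by
\eqref{voc}. Applying \eqref{voc} with $\Gamma=0$ gives $P\le P_i^0$. Hence $P$ exists
on $[0,T]$, the gain $\Gamma_0$ is bounded, and $P_i=P$. Since also $P_j=0$, we have
$N_1=N_2=0$, and Lemma~\ref{diff} gives
\[
J(\Gamma_0+\beta)-J(\Gamma_0)
=\int_0^T\Tr\big[\beta'\Lambda_i^{\Gamma_0+\beta}\beta R_i\big]dt\ge0 .
\]
Thus $\Gamma_0$ is optimal. The two examples of \cite{DHHL} correspond to $i=2$
($\sigma=\gamma=u$ with $\mu_0$ standard normal) and to $i=1$ ($\mu_0$ a point mass).
Under the stated condition on $C_i$ and $R_i$, the gains obtained there from the
necessary condition are therefore global minimizers.
\end{example}

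\end{document}
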